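# Strong polarization in normed spaces and the price of a pre-trained word embedding

Claude

*Autonomous unpublished manuscript*

**Abstract:** Covariate-assisted word embeddings write the sentiment score of a word as the product of a shared projection $\beta^TE_j$ and a scaling factor $w_j$, and penalize both factors. We study the price of an embedding, defined as the worst ratio of the resulting penalty to the $\ell_1$ norm of the scores. For ridge penalties, bounding this price is the strong polarization problem, solved in 2026. For a box constraint on $w$, the answer is Ball's plank theorem. We treat every norm on $\beta$, every absolute norm on $w$, and every embedding of $d$ words in dimension $p\le d$ with columns of unit dual norm. The price equals an explicit quantity up to a factor $O(\log p\log d)$, and this order is optimal for $d\ge p^6$. With a ridge penalty on $w$ the factor is $O(\log^2p)$, whatever the lexicon size. For an $\ell_q$ norm on $\beta$, $q<\infty$, and an $\ell_r$ norm on $w$, the price is bounded uniformly over all dimensions and embeddings exactly when $r\ge\max\{2,q/(q-1)\}$. The main tool for general norms is a plank inequality that controls all directions at a single point. We also give a randomized factorization algorithm and, for one covariate, a risk bound.

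**MSC2020 subject classifications:** Primary 62H30; secondary 46B20, 52C17.

**Keywords and phrases:** Word embeddings, induced penalty, strong polarization, plank theorem, Cauchy distribution.

## 1. Introduction

People use the same words to express different sentiments, which makes it attractive to adapt a pre-trained word embedding to the writer. Xu, Dai and Wang [1] do so by multiplying each embedding vector by a covariate-dependent scaling factor. They regularize both the factors and the regression vector $\beta$, and allow any penalty on either. In their Yelp experiment, scaling lowers the test error of a random embedding from 0.1833 to 0.1443, close to the 0.1407 obtained by scaling an embedding trained on Google News.

Can scaling compensate for any embedding? Unpenalized factors clearly can. With penalties, one vector $\beta$ must keep away from all the hyperplanes $\beta^TE_j=0$ at once, since a small projection forces a large factor. The theory in [1] does not evaluate this cost, which enters its main theorem through a minimal penalty $J^*$.

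Penalties induced by products of parameters are understood for special embeddings, such as the identity [2] and Fourier matrices [3]. For arbitrary embeddings, two theorems of convex geometry apply. Let $E_1,\dots,E_d$ have unit dual norm and let $\theta$ be a probability vector. Ball's plank theorem [4] gives, in every normed space, a unit vector $\beta$ with

$$\max_j\ \theta_j/|\beta^TE_j|\le1. \tag{1.1}$$

In Euclidean space there is a unit vector with

$$\sum_j\theta_j^2/(\beta^TE_j)^2\le1. \tag{1.2}$$

For equal weights, (1.2) is the strong polarization conjecture of Ball and Frenkel, proved by Martínez and Ortega-Moreno [5]; see also [7]. The weighted form is due to Galicer, Ortega-Moreno and Pinasco [6], who deduce from it an estimate for products of functionals on finite-dimensional $\ell_q$ spaces. We know of no dimension-free analogue of (1.2) for other norms, nor of a result that evaluates the cost for a given embedding under general penalties.

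This paper provides both. For every pair of norms and every normalized embedding, we determine the worst-case cost up to logarithmic factors, and show that these factors are unavoidable in general. For $\ell_q$ norms with $q<\infty$ we obtain dimension-free inequalities with the optimal exponent. For $1<q\le2$, for example, some $\beta$ with $\|\beta\|_q=1$ satisfies

$$\Big(\sum_j\big|\theta_j/\beta^TE_j\big|^{q'}\Big)^{1/q'}\le q,\qquad q'=q/(q-1).$$

This tends to (1.1) for $\ell_1$ as $q\to1$, and gives (1.2) within a factor 2 in norm at $q=2$.

Several earlier ideas enter the proofs. Our general bound is an analogue of Lozanovskii's factorization [8] for sets that are not closed under sign changes of the coordinates. Maximizing a product of linear forms was used for plank problems in [9, 10]. A logarithmic loss for non-smooth norms, with a potential-theoretic explanation, is familiar from Markov inequalities [11, 12]. The dimension-free bounds use a smooth variant of the maximization arguments of Bang [13] and Nazarov [14], a change of density in the manner of Lewis [15], and a version of Ball's symmetrization [4].

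Section 2 defines the price and gives the algorithm. Section 3 states the main results, and Section 4 shows their sharpness. Section 5 lists what remains open. The remaining proofs are in the Appendix.

## 2. Proposed methodology

### 2.1. Preambles

Consider one covariate $x\in\{1,\dots,m\}$, a document $t$ with word frequencies $B(t)=(b_1,\dots,b_d)^T$, and a sentiment level $y\in\{1,\dots,K\}$. The sentiment functions of [1] are

$$f_k(t,x)=\sum_{j=1}^d b_j\,w_{x,j}\,\beta^TE_j+\beta_{0,k}(x),\qquad k=1,\dots,K-1, \tag{2.1}$$

where $E_j\in\mathbb R^p$ embeds word $j$ and the intercepts are ordered in $k$.

Let $\|\cdot\|$ be a norm on $\mathbb R^p$, with unit ball $\mathbb B$ and dual norm $\|\cdot\|_*$. Let $\Omega$ be an *absolute* norm on $\mathbb R^d$, meaning that it depends only on $|w_1|,\dots,|w_d|$. The letters $c,C,C_0,C_1$ denote positive absolute constants. The following normalization is in force throughout.

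**Assumption A.** We have $2\le p\le d$, and $\|E_j\|_*=1$ for every $j$.

### 2.2. The price of an embedding

The penalty induced on a vector $\theta$ of word scores, and the *price* of $E$, are

$$\mathcal J(\theta)=\min\{\|\beta\|\,\Omega(w):\ w_j\beta^TE_j=\theta_j\text{ for all }j\},\qquad P_\Omega(E)=\sup_{\theta\ne0}\frac{\mathcal J(\theta)}{\|\theta\|_1}.$$

The additive penalty $\|\beta\|^2+\Omega(w)^2$ has minimum $2\mathcal J(\theta)$. With several covariate levels, $\theta_j$ and $w_j$ stand for the Euclidean norms, across levels, of the scores and factors of word $j$.

We compare the price with a quantity that involves no factorization. Put

$$|w|_E=\max_{h\in\mathbb B}\sum_j|w_j|\,|h^TE_j|=\max_{\pm}\Big\|\sum_j\pm w_jE_j\Big\|_*,\qquad \Gamma_\Omega(E)=\max_{w\ne0}\frac{\Omega(w)}{|w|_E}.$$

Note that $|w|_E\ge\|w\|_\infty$. When $\Omega$ is the $\ell_r$ norm we write $P_r$ and $\Gamma_r$. Thus (1.1) says that $P_\infty=1$, and (1.2) says that $P_2=1$ in Euclidean space.

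### 2.3. Scalable computation

Let $\Gamma^\pm_\Omega(E)$ be defined like $\Gamma_\Omega(E)$, with the maximum over signs replaced by the average. For $\Omega=\ell_r$ it is at most an absolute constant times the Rademacher cotype $r$ constant of the dual norm. In particular, it is bounded for ridge penalties.

Write $z_j=\beta^TE_j$, and choose $y_j\in\mathbb B$ with $y_j^TE_j=1$. Vectors are divided entry-wise.

> **Algorithm 1.** The inputs are $\theta$ with $\|\theta\|_1=1$ and a target $A$.
>
> **(Initialization):** Set $\vartheta_j=(|\theta_j|+1/d)/2$. Let $I$ be the least positive integer with $2^I\ge2dA_0$, where $A_0=1+6(I+1)(I+3)$. Draw independent standard Cauchy variables $Z_j$, and let $\beta$ be $\sum_jZ_jy_j$ rescaled to unit norm.
>
> **While** $\Omega(\theta/z)>A$:
>
> **(Direction):** Draw uniform signs $\varepsilon_j$. Find $h\in\mathbb B$ maximizing $\sum_j\varepsilon_j\vartheta_jh^TE_j/z_j$, and set $a_j=|h^TE_j/z_j|$.
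>
> **(Step size):** Choose $\tau\in\{0,1,2^{-1},\dots,2^{-I}\}$ to maximize
> $$g(\tau)=\tfrac12\sum_j\vartheta_j\log(1+\tau^2a_j^2)-\tau\big(2+\log(1/\tau)\big),\qquad g(0)=0.$$
>
> **(Update):** Draw a standard Cauchy variable $Z$. Replace $\beta$ by $\beta+\tau Zh$, rescaled to unit norm.
>
> **Return** $\beta$ and $w=\theta/z$.

**Proposition 1.** *If $A\ge C\,\Gamma^\pm_\Omega(E)\log^2d$, then Algorithm 1, in exact arithmetic, stops after $O(d\log^3d)$ iterations in expectation. Its output factorizes $\theta$ with $\|\beta\|\,\Omega(w)\le A$.*

Each iteration needs one linear maximization over $\mathbb B$.

## 3. Theory

We first measure the smoothness of the norm. Call $N:\mathbb R^p\to\mathbb R$ *admissible* if it is convex, 1-Lipschitz, and satisfies $\|x\|\le N(x)\le\|x\|+1$. Define

$$\omega_N(\tau)=\sup_{x\in\mathbb R^p,\,h\in\mathbb B}\{N(x+\tau h)+N(x-\tau h)-2N(x)\},\qquad \kappa=1+\inf_N\int_0^1\frac{\omega_N(\tau)}{\tau^2}\,d\tau .$$

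Lemma 1 in the Appendix shows that $\kappa\le C\log p$ for every norm. For $\ell_q$ with $1<q<\infty$, it shows that $\kappa$ is bounded in terms of $q$ alone.

**Theorem 1.** *For any continuous functions $\mu_j:[-1,1]\to[0,\infty)$, there is $\beta\in\mathbb B$ such that*

$$\sum_j\mu_j(\beta^TE_j)\,|h^TE_j|\ \le\ C_0\,\kappa\sum_j\int_{-1}^1\mu_j\qquad\text{for every }h\in\mathbb B. \tag{3.1}$$

For one fixed $h$, such a point is found by averaging over the segment $[-h,h]$. The content of the theorem is that a single point serves all $h$.

For example, suppose that planks with normals $E_j$ have total relative width $W$. Then at some point of $\mathbb B$, every signed sum of the normals of the planks containing that point has dual norm at most $C\kappa W$. For small $W$ the point is therefore uncovered, which is Ball's theorem up to the factor $C\kappa$. The statement remains informative when the planks cover $\mathbb B$ many times, and this is what allows us to evaluate the price.

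**Theorem 2.** *The following bounds hold for every norm and every embedding satisfying Assumption A.*

*(i) For every absolute norm $\Omega$,*

$$\Gamma_\Omega(E)\le P_\Omega(E)\le C\kappa\log d\ \ \Gamma_\Omega(E).$$

*(ii) For $1\le s<r<\infty$,*

$$P_r(E)\le C\kappa\,\frac r{r-s}\,\Gamma_s(E).$$

*(iii) For $1<r<\infty$, whatever the lexicon size,*

$$\Gamma_r(E)\le P_r(E)\le C\kappa\Big(1+\frac{\log p}{r-1}\Big)\Gamma_r(E).$$

The supremum of $\Gamma_r(E)$ over embeddings is the $(r,1)$-summing norm of the identity of the dual space, also called its Orlicz constant. So in any $p$-dimensional normed space, the best constant in the strong polarization inequality equals the Orlicz constant for $r=2$ up to a factor $C\log^2p$.

For the usual penalties, all logarithms can be removed.

**Theorem 3.** *(i) If $\|\cdot\|$ is the $\ell_q$ norm with $1<q\le2$, then $P_{q'}(E)\le q$.*

*(ii) If the norm satisfies*

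$$\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2D\|h\|^2\qquad\text{for all }x,h, \tag{3.2}$$

*then $P_2(E)\le2D$.*

*(iii) Fix $1\le q<\infty$ and $1\le r\le\infty$. For the $\ell_q$ norm, $P_r(E)$ is bounded over all $p$, $d$ and $E$ if and only if $r\ge\max\{2,q'\}$.*

Inequality (3.2) holds with $D=q-1$ for the $\ell_q$ and Schatten $q$ norms when $2\le q<\infty$ [16].

These bounds control the approximation error of (2.1). Let

$$\mathcal R(f)=\frac1{K-1}\sum_{k=1}^{K-1}\mathbb E\big(1-\operatorname{sgn}(y-k)f_k(t,x)\big)_+$$

be the hinge risk of [1], with $\operatorname{sgn}(0)=-1$. Given $n$ independent, identically distributed observations, let $\hat f$ be a global minimizer of the empirical risk over (2.1), subject to $\|\beta\|\le1$, $\sum_{x,j}w_{x,j}^2\le R^2$ and $|\beta_{0,k}(x)|\le T$.

**Corollary 1.** *Suppose that $\|B(t)\|_2\le b$ almost surely. Let $f_k^*=\sum_jb_j\theta_{x,j}+\beta^*_{0,k}(x)$ have ordered intercepts in $[-T,T]$. If $R\ge P_2(E)\sum_j\|\theta_{\cdot,j}\|_2$, then*

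$$\mathbb E\,\mathcal R(\hat f)\le\mathcal R(f^*)+2(Rb+T\sqrt m)/\sqrt n .$$

Under (3.2), the radius $R=2D\sum_j\|\theta_{\cdot,j}\|_2$ works for every embedding, including one unrelated to sentiment. The ridge case already follows from (1.2).

## 4. Examples

### 4.1. The optimal exponents

Take the $\ell_q$ norm, $d=p$ and $w=(1,\dots,1)^T$. For the identity embedding, $|w|_E=p^{1/q'}$. Theorem 2(i) then gives $P_r(E)\ge p^{1/r-1/q'}$.

Now let $q\ge2$, let $p$ be a power of two, and let $E$ be a Hadamard matrix divided by $p^{1/q'}$. Then

$$\Big\|\sum_j\pm E_j\Big\|_{q'}\le p^{1/q'-1/2}\Big\|\sum_j\pm E_j\Big\|_2=\sqrt p,$$

so $P_r(E)\ge p^{1/r-1/2}$. Below the threshold in Theorem 3(iii), the worst price therefore grows as a power of $p$.

### 4.2. The logarithmic factors

Take $d$ equally spaced directions on a half circle in the Euclidean plane. For any unit $\beta$, the $k$-th smallest $|\beta^TE_j|$ is at most $\pi k/d$. Uniform $\theta$ gives $P_1(E)\ge\pi^{-1}\log d$, while $\Gamma_1(E)\le2$. Hence no bound independent of the lexicon size is possible at $r=1$.

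Both logarithms can also be needed at once.

**Proposition 2.** *Let $d\ge p^6$ and let $\|\cdot\|$ be the $\ell_1$ norm. There are an embedding $E$ and an absolute norm $\Omega$ with*

$$P_\Omega(E)\ge c\log p\,\log d\ \ \Gamma_\Omega(E).$$

Theorem 2(i) is deduced from Theorem 1, so the order $\log p$ in (3.1) is optimal for $\ell_1$ as well.

## 5. Summary

The price of a normalized embedding is determined, up to logarithms, by the norms of the signed sums of its columns. For $\ell_q$ penalties with $q<\infty$, a sharp threshold on the exponent separates a bounded price from polynomial growth.

Some questions remain. We do not know whether the logarithms in Theorem 2(iii) are needed, or whether the constant $q$ in Theorem 3(i) can be replaced by one, as it can at $q=2$. Corollary 1 concerns one covariate. Algorithm 1 factorizes given scores, and does not compute the global minimizer of the training problem.

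## Appendix

**Lemma 1.** *For every norm, $\kappa\le C\log p$. For $\ell_q$ with $1<q<\infty$, $\kappa$ is bounded in terms of $q$.*

**Proof of Lemma 1.** Let $\xi$ have density $\phi(u)\propto e^{-p\|u\|}$. It is symmetric and $\mathbb E\|\xi\|=1$, so $N(x)=\mathbb E\|x+\xi\|$ is admissible.

Fix $x$ and $h\in\mathbb B$, and put $G(u)=\|x+u\|-\|x+u-\tau h\|$. The second difference of $N$ equals $\mathbb EG(\xi+\tau h)-\mathbb EG(\xi)$. Here $|G|\le\tau$. Also $\|\phi(\cdot-\tau h)-\phi\|_{L_1}\le p\tau$, because $\log\phi$ is $p$-Lipschitz. Hence $\omega_N(\tau)\le\min\{2\tau,p\tau^2\}$, which proves the first claim.

For $\ell_q$, take $N(x)=\|(1,x)\|_q$ and use that the modulus of smoothness of $\ell_q$ is $O_q(\tau^{\min\{q,2\}})$. □

The next proof uses the Poisson formula. If $Z$ is standard Cauchy, $a\in\mathbb R$, $\zeta\neq 0$ and $\operatorname{Im}\zeta\ge0$, then

$$\mathbb E\log|\zeta+aZ|=\log\big|\zeta+\mathrm i|a|\big|. \tag{A.1}$$

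So a Cauchy step never decreases the expected logarithm of the modulus of any linear form.

**Proof of Theorem 1.** Extend the $\mu_j$ to nonnegative, continuous, compactly supported functions on $\mathbb R$, at most doubling their total integral. Each extension is a uniform limit on $[-1,1]$ of finite mixtures of Poisson kernels with the same mass. By compactness of $\mathbb B$ and homogeneity, we may therefore assume that

$$\mu_j(z)=\sum_{l:\,j(l)=j}\frac{\alpha_l}{\pi}\,\frac{\rho_l}{(z-c_l)^2+\rho_l^2},\qquad \alpha_l,\rho_l>0,\qquad\sum_l\alpha_l=1,$$

and bound the left side of (3.1) by $C\kappa$.

Let $R_0=9e^3$ and $a_l=E_{j(l)}/R_0$. Choose an admissible $N$ with $\int_0^1\omega_N(\tau)\tau^{-2}d\tau\le\kappa$, and put

$$U(x)=\sum_l\alpha_l\log|a_l^Tx-c_l+\mathrm i\rho_l|,\qquad Q(x)=2\log(1+N(x)).$$

*Step 1: locating a maximizer of $U-Q$.* For every $\zeta\in\mathbb C$,

$$\frac12\int_{-1}^1\log|u-\zeta|\,du\ge\log(1+|\zeta|)-3.$$

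Indeed, the left side is always at least $-1$, which suffices when $|\zeta|\le2$. When $|\zeta|>2$, use $|u-\zeta|\ge(1+|\zeta|)/3$.

We also have $|R-\zeta|\le R(1+|\zeta|)$ for $R\ge1$. Apply these two inequalities to each nonconstant term of $U$ on the line through $0$ and $x$. For $\|x\|=R\ge1$, they give

$$U(x)\le\max_{\mathbb B}U+\log R+3.$$

Since $Q(x)\ge2\log R$ and $Q\le\log9$ on $\mathbb B$, the function $U-Q$ attains its global maximum at some $x$ with $\|x\|\le R_0$. Set $\beta=x/R_0$.

*Step 2: a Cauchy perturbation.* Fix $h\in\mathbb B$ and let $\Delta(\tau)=Q(x+\tau h)+Q(x-\tau h)-2Q(x)$. Concavity of the logarithm gives $\Delta(\tau)\le2\omega_N(\tau)$. The Lipschitz property of $N$ gives $\Delta(\tau)\le4\log(1+\tau)$.

Use the first bound for $\tau\le1$ and the second for $\tau>1$. For every $\epsilon>0$, maximality of $x$ yields

$$\mathbb EU(x+\epsilon Zh)-U(x)\le\mathbb EQ(x+\epsilon Zh)-Q(x)=\frac\epsilon\pi\int_0^\infty\frac{\Delta(\tau)}{\tau^2+\epsilon^2}\,d\tau\le C\kappa\epsilon .$$

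By (A.1), the expectation on the left is obtained from $U(x)$ by replacing each $\rho_l$ with $\rho_l+\epsilon|a_l^Th|$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$, we obtain

$$\sum_l\alpha_l\frac{\rho_l\,|a_l^Th|}{(a_l^Tx-c_l)^2+\rho_l^2}\le C\kappa .$$

The left side equals $(\pi/R_0)\sum_j\mu_j(\beta^TE_j)|h^TE_j|$, and $\beta$ does not depend on $h$. □

**Proof of Theorem 2.** *The lower bound.* Write $\Gamma=\Gamma_\Omega(E)$. Choose $v\ge0$ with $|v|_E=1$ and $\Omega(v)=\Gamma$. Choose $u\ge0$, of unit norm in the dual of $\Omega$, with $u^Tv=\Gamma$. Put $\theta_j=u_jv_j$, so that $\|\theta\|_1=\Gamma$.

For any factorization $\theta_j=w_jz_j$ with $z_j=\beta^TE_j$ and $\|\beta\|=1$, the Cauchy–Schwarz inequality gives

$$\Omega(w)\ge\sum_ju_j|w_j|\ge\sum_{j:\,\theta_j>0}\frac{u_j^2v_j}{|z_j|}\ge\frac{(u^Tv)^2}{\sum_jv_j|z_j|}\ge\Gamma^2 .$$

Hence $P_\Omega(E)\ge\Gamma$.

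For the upper bounds we may take $\theta$ to be a probability vector. Whenever $\theta_j=0$, set $\mu_j=0$ and $w_j=0$. Given functions $\mu_j$, let $\beta$ be the point from Theorem 1, and write $z_j=\beta^TE_j$ and $v_j=\mu_j(z_j)$.

*Part (i).* Take $\mu_j(z)=\min\{H,\theta_j/|z|\}$ with $H=C_1d$. The total integral is

$$2\sum_j\theta_j\big(1+\log(H/\theta_j)\big)\le2\log(eHd).$$

Thus $|v|_E\le2C_0\kappa\log(eHd)$. Since $\kappa\le C\log d$, this is less than $H$ once $C_1$ is large enough.

As $\|v\|_\infty\le|v|_E$, no $v_j$ is truncated. So $v_j=\theta_j/|z_j|$ whenever $\theta_j>0$, and

$$\mathcal J(\theta)\le\Omega(v)\le\Gamma|v|_E\le C\kappa\Gamma\log d.$$

*Part (ii).* Take

$$\mu_j(z)=\min\Big\{1,\Big(\frac{\theta_j}{A|z|}\Big)^{r/s}\Big\},\qquad A=4C_0\kappa\,\frac r{r-s}\,\Gamma_s(E).$$

The total integral is at most $2r/\{A(r-s)\}$. Therefore $\|v\|_s\le\Gamma_s(E)|v|_E\le1/2$. Again no $v_j$ is truncated, and so

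$$\sum_{j:\,\theta_j>0}\Big(\frac{\theta_j}{A|z_j|}\Big)^r=\|v\|_s^s\le1.$$

This gives $\mathcal J(\theta)\le A$.

*Part (iii).* Let $h_1,\dots,h_p\in\mathbb B$ be an Auerbach basis, so that every point of $\mathbb B$ has coordinates in $[-1,1]$ in this basis. Then $\sum_i|h_i^TE_j|\ge1$ for each $j$, which gives $\Gamma_1(E)\le p$.

Put $\tau=1/\log(ep)$ and $1/s=\tau+(1-\tau)/r$. Hölder's inequality and $\Gamma_r(E)\ge1$ give

$$\Gamma_s(E)\le p^\tau\,\Gamma_r(E)^{1-\tau}\le e\,\Gamma_r(E).$$

Finally $r/(r-s)=1+1/\{\tau(r-1)\}$, so the claim follows from part (ii). □

**Lemma 2.** *Suppose that a norm on a finite-dimensional space satisfies (3.2). Let $v_j$ be functionals of unit dual norm, and let $\theta$ be a probability vector with positive entries. There are $\sigma_j>0$ with*

$$\sum_j\theta_j(v_j^Th)^2/\sigma_j^2\le\|h\|^2\qquad\text{for all }h, \tag{A.2}$$

*and with the following property. For every $s>1$ and all $\delta_j>0$, there is a point $x$ such that*

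$$\nabla\tfrac12\|x\|^2=\sum_j\lambda_jv_j,\qquad|\lambda_j|\le\frac{Ds}{s-1}\,\delta_j,\qquad\sum_j\sigma_j^2\Big(\frac{\delta_j}{|v_j^Tx|}\Big)^s\le1. \tag{A.3}$$

**Proof of Lemma 2.** Let $(\sigma_j^2)_j$ maximize $\sum_j\theta_j\log\sigma_j^2$ over the convex hull of the vectors $((v_j^Th)^2)_j$ with $\|h\|\le1$. The first-order condition is (A.2).

By convexity and (3.2), $\|x\|^2$ is continuously differentiable. For $\epsilon>0$, define $F_j$ by $F_j(0)=F_j'(0)=0$ and

$$F_j''(z)=D\min\{1+\epsilon,(\delta_j/|z|)^s\}.$$

Integration gives $|F_j'|\le(1+\epsilon)D\delta_js/(s-1)$. Hence $\sum_jF_j(v_j^Tx)-\|x\|^2/2$ has a maximizer $x$. Its first-order condition gives the first two statements of (A.3), up to the factor $1+\epsilon$, with $\lambda_j=F_j'(v_j^Tx)$.

Taking second differences at $x$ and using (3.2), we get

$$\sum_jF_j''(v_j^Tx)(v_j^Th)^2\le D\|h\|^2\qquad\text{for all }h. \tag{A.4}$$

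A unit $h$ with $v_j^Th=1$ shows that $F_j''(v_j^Tx)\le D$. So $|v_j^Tx|\ge\delta_j$ and $F_j''(v_j^Tx)=D(\delta_j/|v_j^Tx|)^s$.

Now average (A.4) over the convex combination that defines $(\sigma_j^2)_j$. This proves the last statement of (A.3). The points $x$ stay bounded as $\epsilon\downarrow0$, and any limit point has the required properties. □

**Proof of Theorem 3.** We may take $\theta$ to be a probability vector and discard the words with $\theta_j=0$.

*Part (ii).* Apply Lemma 2 with $v_j=E_j$, $s=2$ and $\delta_j=\theta_j/\sigma_j$. Then $w_j=\theta_j/x^TE_j$ satisfies $\|w\|_2\le1$. The gradient of $\|x\|^2/2$ has dual norm $\|x\|$. Hence (A.2), (A.3) and the Cauchy–Schwarz inequality give

$$\|x\|\le2D\max_{h\in\mathbb B}\sum_j\theta_j|h^TE_j|/\sigma_j\le2D.$$

This also proves part (i) for $q=2$.

*Part (i), for $1<q<2$.* Put $\gamma=2/q-1\in(0,1)$, so that $q'(1-\gamma)=2$. We use the Heinz–Kato inequality [17, Chapter IX]: for positive semidefinite $A,B$ and any matrix $X$,

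$$\|A^\gamma XB^\gamma\|_{\rm op}\le\|X\|_{\rm op}^{1-\gamma}\,\|AXB\|_{\rm op}^\gamma . \tag{A.5}$$

*Step 1: a change of density.* Choose $y_j$ with $\|y_j\|_q=y_j^TE_j=1$, and put $\nu_k=\sum_j\theta_j|y_{jk}|^q$. These numbers sum to one. Delete the coordinates with $\nu_k=0$, on which we set $\beta$ to zero.

Let $\Lambda=\operatorname{diag}(\nu_k)$ and $a_j=\Lambda^{\gamma/2}E_j$. Hölder's inequality gives

$$\|\Lambda^{\gamma/2}\xi\|_q\le\|\xi\|_2\qquad\text{for all }\xi. \tag{A.6}$$

*Step 2: symmetrization.* Let $S$ be the span of the $a_j$. Minimize

$$\sum_j\theta_j\log(a_j^TMa_j)+\gamma\operatorname{tr}M^{-1/\gamma}$$

over positive definite operators $M$ on $S$. A minimizer exists. Indeed, up to an additive constant the sum is at least $\theta_{\min}\log\lambda_{\max}(M)+(1-\theta_{\min})\log\lambda_{\min}(M)$, while the trace is at least $\lambda_{\min}(M)^{-1/\gamma}$.

Set $G=M^{-1/\gamma}$, $\alpha_j=\|G^{-\gamma/2}a_j\|_2$ and $v_j=G^{-\gamma/2}a_j/\alpha_j$. Stationarity gives

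$$G=\sum_j\theta_jv_jv_j^T,\qquad\text{and hence}\qquad\operatorname{tr}G=1.$$

Extend $G$ by zero on $S^\perp$. Let $R_j=\operatorname{diag}(|y_{jk}|^q/\nu_k)$, so that $\sum_j\theta_jR_j$ is the identity. We have $\Lambda^{-\gamma/2}y_j=R_j^{\gamma/2}u_j$, where $u_j$ is the Euclidean unit vector with entries $\operatorname{sign}(y_{jk})|y_{jk}|^{q/2}$. By (A.5),

$$1=a_j^TR_j^{\gamma/2}u_j\le\alpha_j\|G^{\gamma/2}R_j^{\gamma/2}\|_{\rm op}\le\alpha_j(\operatorname{tr}GR_j)^{\gamma/2}.$$

Jensen's inequality now gives

$$\sum_j\theta_j/\alpha_j^2\le\Big(\sum_j\theta_j\operatorname{tr}GR_j\Big)^\gamma=1. \tag{A.7}$$

*Step 3: the factorization.* Apply Lemma 2 in the Euclidean space $S$, with $D=1$, $s=q'$ and $\delta_j=\theta_j\sigma_j^{\gamma-1}/\alpha_j$. Put $\beta=\Lambda^{\gamma/2}G^{-\gamma/2}x$. Then $\beta^TE_j=\alpha_jv_j^Tx$, and

$$\sum_j\Big|\frac{\theta_j}{\beta^TE_j}\Big|^{q'}=\sum_j\sigma_j^2\Big(\frac{\delta_j}{|v_j^Tx|}\Big)^{q'}\le1.$$

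It remains to bound $\|\beta\|_q$. Let $V$ have rows $\sqrt{\theta_j}\,v_j^T$, and let $\Sigma=\operatorname{diag}(\sigma_j)$. On $S$ we have $\|VG^{-1/2}\|_{\rm op}=1$, and (A.2) says that $\|\Sigma^{-1}V\|_{\rm op}\le1$. Applying (A.5) with $X=\Sigma^{-1}V$, $A=\Sigma$ and $B=G^{-1/2}$ gives

$$\|\Sigma^{\gamma-1}VG^{-\gamma/2}\|_{\rm op}\le1.$$

By (A.3), $x=V^T\Sigma^{\gamma-1}\eta$ with $|\eta_j|\le q\sqrt{\theta_j}/\alpha_j$. Using (A.6) and (A.7), we conclude that

$$\|\beta\|_q\le\|G^{-\gamma/2}x\|_2\le\|\eta\|_2\le q.$$

*Part (iii).* Since $P_r$ is nonincreasing in $r$, sufficiency follows from parts (i) and (ii), and from (1.1) when $q=1$. Necessity was shown in Section 4.1. □

**Proof of Corollary 1.** Factorize the vector $(\|\theta_{\cdot,j}\|_2)_j$ optimally, with $\|\beta\|=1$. Set $w_{x,j}=\theta_{x,j}/\beta^TE_j$, reading $0/0$ as $0$. This shows that $f^*$ is feasible. The expected excess risk is therefore at most the expected supremum, over feasible $f$, of the risk minus the empirical risk.

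By symmetrization and contraction [18], this is at most twice the largest Rademacher average of the classes $\{f_k\}$. The matrix $(w_{x,j}\beta^TE_j)$ has Frobenius norm at most $R$, so it contributes at most $Rb/\sqrt n$. The intercepts contribute at most $T\sqrt{m/n}$. □

**Proof of Proposition 1.** The potential

$$\Phi(\beta)=\sum_j\vartheta_j\log|\beta^TE_j|-\log\|\beta\|$$

is scale invariant and nonpositive. Before the initial rescaling, each $\beta^TE_j$ is a centered Cauchy variable with scale at least one, and $\|\beta\|\le\sum_j|Z_j|$. So initially $\mathbb E\Phi\ge-C\log d$. All $z_j$ are almost surely nonzero throughout the run.

For $0<\tau\le1$, splitting the integral at $|Z|=1/\tau$ gives $\mathbb E\log(1+\tau|Z|)\le\tau(2+\log(1/\tau))$. Together with (A.1), this shows that an update increases $\Phi$ by at least $g(\tau)\ge0$ in conditional expectation.

The choice of $I$ gives $A_0=O(\log^2d)$ and $2^I=O(d\log^2d)$. So the hypothesis ensures that $A\ge4\Gamma_\Omega^\pm(E)A_0$.

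Suppose that the algorithm has not stopped. Since $|\theta_j|\le2\vartheta_j$, the variable $Y=\|\sum_j\varepsilon_j\vartheta_jE_j/z_j\|_*$ has conditional mean at least $2A_0$. Kahane's inequality [18] states that $\mathbb EY^2\le C(\mathbb EY)^2$. By the Paley–Zygmund inequality, with probability at least $c$ we have $\sum_j\vartheta_ja_j\ge Y\ge A_0$.

Work on this event. Because $\vartheta_j2^I\ge A_0$ for each $j$, we also have $\sum_j\vartheta_j\min\{a_j,2^I\}\ge A_0$. For every $a\ge0$,

$$\sum_{i=0}^I2^{i-1}\log(1+4^{-i}a^2)\ge\frac{\min\{a,2^I\}-1}6 .$$

This is trivial for $a<1$. For $a\ge1$, keep only the term with the largest $i\le I$ such that $2^i\le a$. It follows that

$$\sum_{i=0}^I2^ig(2^{-i})\ge\frac{A_0-1}6-(I+1)(I+2)=I+1,$$

so $g(2^{-i})\ge2^{-I}$ for some $i$.

Each iteration therefore increases $\Phi$ by at least $c2^{-I}$ in conditional expectation. Since $\Phi\le0$, the expected number of iterations is at most $C2^I\log d$. □

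**Proof of Proposition 2.** Let $X_1,\dots,X_d\in\mathbb R^p$ have independent standard Cauchy entries. Put $E_j=X_j/\|X_j\|_\infty$ and $\Omega=|\cdot|_E$, so that $\Gamma_\Omega(E)=1$. For uniform $\theta$,

$$\mathcal J(\theta)=\min_{\|\beta\|_1=1}\ \max_k\ \frac1d\sum_j\frac{|X_{jk}|}{|\beta^TX_j|}.$$

Let $\rho=d^{-1/4}$ and define

$$F_{\beta,k}(u)=\frac{|u_k|\,\mathbf 1\{|u_k|\le p\}}{|\beta^Tu|+\rho}.$$

Every $\beta$ with $\|\beta\|_1=1$ has a coordinate $k$ with $|\beta_k|\le1/p$. Given $X_{1k}\in[-p,p]$, the variable $\beta^TX_1$ is Cauchy with location in $[-1,1]$ and scale in $[1/2,1]$. Its conditional density on $[-1,1]$ is therefore at least $c$. For this $k$,

$$\mathbb EF_{\beta,k}(X_1)\ge c\log p\,\log d .$$

The functions $F_{\beta,k}$ take values in $[0,p/\rho]$. Their level sets are Boolean combinations of a bounded number of halfspaces, and so form a class of VC dimension $O(p)$. By the VC inequality [19], some realization of the $X_j$ satisfies

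$$\sup_{\beta,k}\Big|\frac1d\sum_jF_{\beta,k}(X_j)-\mathbb EF_{\beta,k}(X_1)\Big|\le C\,\frac p\rho\sqrt{\frac pd}\le C,$$

where the last step uses $d\ge p^6$. Thus $P_\Omega(E)\ge c\log p\log d-C$. Since also $P_\Omega(E)\ge\Gamma_\Omega(E)=1$, the result follows with a smaller $c$. □
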